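# The Price of Tractability in Robust Sparse Reduced Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a sparse low rank coefficient matrix can be estimated by tractable methods when the noise has only a bounded $(1+\delta)$th moment. We prove a lower bound for all estimators of low degree in the response columns. It holds for independent errors and a general fixed design. For fixed rank, we match the bound in polynomial time in two regimes: when both singular vectors are very sparse, and when there are many responses and a moderate number of covariates. The second regime needs a new algorithm based on tensor powers of Huber scores. The resulting rate is a max–min over moments of all even orders, and its effective dimension depends on $\delta$. For every $\delta<1$, there are dimensions in which low degree estimators miss the minimax rate by a polynomial factor, although no polynomial gap exists there under finite variance.

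## 1 Introduction

Reduced rank regression pools many responses in order to learn a few shared directions. Often most responses are unrelated to the covariates, and all of them are heavy-tailed. Truncation controls the tails, but it leaves a small bias in every response. These biases accumulate when the responses are pooled.

Tan, Sun and Witten (2018) considered a $p\times q$ coefficient matrix of rank $r$ with $s_u$-sparse left and $s_v$-sparse right singular vectors. For $\delta\le1$, their penalized Huber estimator has Frobenius error
$$\sqrt{rs_us_v}\,\{\log(pq)/n\}^{\delta/(1+\delta)}.$$
They suggested that the optimal rate has $r(s_u+s_v)$ in place of $rs_us_v$, and viewed the difference as the cost of a tractable relaxation. They also noted that the effective dimension in their bound does not involve $\delta$.

Later work does not determine this cost. Oymak et al. (2015) showed the limits of adding an $\ell_1$ norm to a nuclear norm, but that concerns one type of estimator. Planted clique reductions give barriers under Gaussian noise (Ma and Wu, 2015; Brennan et al., 2018). Those barriers scale as $n^{-1/2}$, so for $\delta<1$ and large $n$ they fall below the minimax rate. For mean estimation, and for regression with one response and a regular design, efficient methods are optimal without a variance (Cherapanamjeri et al., 2022; Tajdini et al., 2026). The low rank multi-response guarantees of Fan et al. (2021) and Li and Wang (2023) assume finite variance.

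In this paper, we give an explicit rate $\Phi$, defined in (3), and prove that low degree estimators cannot improve on it. We then attain it in polynomial time, up to an arbitrarily small power of $q$, when $p\le\min(q,s_u^2,s_v^2)$. A simple method attains it up to logarithms when $s_u^2\le p$ and $s_v^2\le q$. Infinite variance therefore does more than slow the rate in $n$. It enlarges the set of dimensions in which low degree methods are suboptimal.

Our lower bound is unconditional for the stated class of estimators. Such bounds are standard evidence of computational hardness (Hopkins, 2018; Brennan et al., 2021; Kunisky, 2024). They do not prove hardness for all polynomial time algorithms, and the general heuristic has counterexamples (Jia and Vijayaraghavan, 2026).

The closest earlier work is that of d'Orsi et al. (2020). They showed that adversarial perturbations make sparse principal component analysis harder, using moment matching along a hidden direction (Diakonikolas et al., 2017). We borrow this idea. Here, however, every error has mean exactly zero, so each bias must be repaid by rarer and larger errors. Optimizing this repayment across scales produces the dependence on $\delta$. Our algorithm borrows recursive projection of tensor powers from Liu and Li (2022), and spectral clipping from Minsker (2018).

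**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The function $\psi_\tau$ clips a number to $[-\tau,\tau]$. It acts entrywise on vectors, and on the eigenvalues of symmetric matrices. We fix $\delta\in(0,1]$ and set
$$\beta=\frac{\delta}{1+\delta},\qquad \omega=\frac{1-\delta}{\delta}=\frac1\beta-2 .$$
Constants, including those in $\lesssim$, may depend on $\delta$, $r$, the eigenvalue bounds, and parameters declared fixed.

## 2 Tractable Sparse Reduced Rank Regression

### 2.1 Formulation

We observe $Y=XA^*+E$, where $X\in\mathbb R^{n\times p}$ is fixed and has rows $x_i$. The matrix $A^*$ has columns $a_1,\dots,a_q$. It belongs to the class $\mathcal A$ of matrices of rank at most $r$ whose left singular vectors are $s_u$-sparse and whose right singular vectors are $s_v$-sparse. We call column $j$ *null* if $a_j=0$.

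**Definition 1 (Column Degree).** A statistic has column degree at most $D$ if it is a sum of measurable functions, each involving at most $D$ columns of $Y$. Dependence on $X$ is unrestricted. An estimator has column degree at most $D$ if all of its entries do.

Any procedure applied separately to each response has degree one. Any polynomial of degree $D$ in the outputs of such procedures has degree at most $D$.

**Definition 2 (Critical Truncation Level).** For $1\le k\le q$, let
$$Q=k^2/q,\qquad G(N)=N\max\{1,q/(kN)\}^{\omega}.\tag{1}$$
For $P\geq 1$, define
$$m_\delta(P,k)=\sup_{1\le d\le P}\ \inf_{t=1,2,\dots}\{G(d^t)/Q\}^{1/(2t)}.\tag{2}$$

With $P=\min(p,s_u^2)$, our rate is
$$\Phi=\sqrt{s_v}\left\{\frac{1+m_\delta(P,s_v)}{n}\right\}^{\beta}.\tag{3}$$
Letting $t\to\infty$ shows that $m_\delta(P,k)\le\sqrt P$, with equality if $k\le\sqrt q$. Under finite variance, $m_1(P,k)=\sqrt P\min(1,\sqrt q/k)$.

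Informally, (2) arises as follows. Clipping about $m$ entries of a column leaves a bias of size $(m/n)^\beta$. In dimension $d$, a moment of order $2t$ can see $k$ signals of this size if $Qm^{2t}\ge d^t$. However, the $q$ biases can mask the signals when $q/d^t>k$. Reducing the biases enough inflates the variance by $\{q/(kd^t)\}^\omega$. The statistician chooses $t$, and the noise chooses $d$.

### 2.2 Algorithm

The algorithm selects non-null columns and then applies a truncated singular value decomposition. Fix $\eta\in(0,1]$, and put
$$\Lambda=q^{\eta/11},\quad t_1=\lceil 11/\eta\rceil,\quad K=\min(rs_v,q),\quad 
\theta_k=\Lambda^{10}\sqrt{\frac Kk}\left\{\frac{1+m_\delta(p,K)}n\right\}^\beta .$$

Assign the rows independently and uniformly to $F=\lceil C\log^3q\rceil$ folds. Use $O(\log q)$ folds to form a pilot $\tilde a_j$, namely the foldwise least squares fit with the smallest median distance to the other fits. On an unused fold $f$, define the *score*
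$$Z_j^f(\mu)=\tilde a_j+(X_f^TX_f)^{-1}X_f^T\psi_\tau(Y_{f,j}-X_f\tilde a_j),\qquad \tau=(n/\mu)^{1-\beta}.$$

Let $W\subseteq(\mathbb R^p)^{\otimes t}$ be a subspace with orthogonal projector $\Pi$. A *$(\mu,\sigma)$-tensor* for column $j$ is
$$\xi_j=\Pi\bigotimes_{i=1}^t\{Z_j^{f_i}(\mu)+\sigma g_i\},$$
computed from fresh folds and fresh standard Gaussian vectors $g_i$. Let $\hat T_j(\mu,\sigma)$ be the squared median of $C\log q$ averages, each over $C$ fresh values of $\|\xi_j\|$.

---

**Algorithm 1.** Selection by halving and lifting.

1. Run through the powers of two $k\le K$ in decreasing order. In round $k$, use only unselected columns, divide all scores by $\theta_k$, and put $m=1+m_\delta(p,k)$.

   (a) If $m\ge\sqrt p/\Lambda$, select $j$ when the median of $C\log q$ fresh products $\langle Z_j^f(\sqrt p),Z_j^{f'}(\sqrt p)\rangle$ exceeds $1/2$.

   (b) Otherwise, take $t_0$ and $N_-$ from Lemma 3, and set $W=(\mathbb R^p)^{\otimes t_0}$. For $t=t_0,\dots,t_1$:

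   - **Halve** while $N=\dim W>\Lambda^2N_-$. Put
   $$\varrho=\min(1,kN/q)^{1/(2t)},\quad \mu=m\varrho^{1/\beta},\quad\sigma^2=\Lambda^{-18}\varrho^{-\omega}/m,\quad\gamma=\min(1,N/q).$$
   For a small constant $c$, put
   $$s_j=\min\left\{\frac{c\sqrt\gamma}{\hat T_j(\mu,\sigma)},\ \frac\Lambda k,\ \frac{N}{k\hat T_j(m,\Lambda^{-9})}\right\}.$$
   From three fresh $(\mu,\sigma)$-tensors per column, form the operator on $W$
   $$H=\sum_j\left\{\psi_1(s_jV_j)+\gamma\frac{\xi_j''\xi_j''^T}{\|\xi_j''\|^2}\right\},\qquad V_j=\tfrac12(\xi_j\xi_j'^T+\xi_j'\xi_j^T).$$
   Replace $W$ by the span of the top $\lceil N/2\rceil$ eigenvectors of $H$.

   - **Lift** if $t<t_1$. On $(\mathbb R^p)^{\otimes(t+1)}$, let $\Pi_i$ act as the identity on factor $i$ and as $\Pi$ on the others. Replace $W$ by the spectral subspace of $\sum_i(I-\Pi_i)$ with eigenvalues at most $1/\log q$.

   After the last level, select $j$ if $\hat T_j(m,\Lambda^{-9})>1/\Lambda$.

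2. On a fresh fold, compute $Z_j^f(1+p/s_v)$ for the selected columns. Return the best rank $r$ approximation of this matrix, with zeros in all other columns.

---

There are $O(\log^2q)$ halvings, each using $O(\log q)$ folds. All operators have dimension at most $p^{t_1}$. For fixed $\eta$, the running time is therefore polynomial.

## 3 Statistical Theory

We normalize the moment bound to one.

**Condition 1 (Noise).** The entries of $E$ are independent and have mean zero, with $\mathbb E|E_{ij}|^{1+\delta}\le1$. They need not be identically distributed.

Tan et al. (2018) also allow dependence within rows. A lower bound under Condition 1 therefore applies to their model.

**Condition 2 (Design for the Lower Bound).** We have $s_u\le n$ and $\max_{i,j}|X_{ij}|\le1$. Some $P=\min(p,s_u^2)$ columns of $X$ have a Gram matrix of norm at most $\kappa_{\rm upper}n$.

The following lemma gives two problems that low degree statistics cannot distinguish.

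**Lemma 1.** *Assume Condition 2, fix $c>0$, and let $D\ge1$. There are mixtures $\mathbb P_0,\mathbb P_1$ of regression models satisfying Condition 1 with the following properties.*

1. *Under $\mathbb P_0$, $A^*=0$.*
2. *Under $\mathbb P_1$, with probability at least an absolute constant, $A^*$ is a rank one member of $\mathcal A$ and*
$$\|A^*\|_{\rm F}\gtrsim\frac{\sqrt{s_v}}{\log^4(2nq)}\left\{\frac{m_\delta(P,s_v)}{Dn}\right\}^\beta .$$
3. *Every $f\in L^2(\mathbb P_0)$ of column degree at most $D$ satisfies $|\mathbb E_1f-\mathbb E_0f|\le c\sqrt{{\rm Var}_0f}$.*

**Theorem 1.** *Under Condition 2, every estimator $\hat A$ of column degree at most $D$ satisfies*
$$\sup\big(\mathbb E\|\hat A-A^*\|_{\rm F}^4\big)^{1/4}\gtrsim\frac{\Phi}{D^\beta\log^4(2nq)} .$$
*The supremum is over $A^*\in\mathcal A$ and noise satisfying Condition 1. With no restriction on the estimator, the left side is at least a constant times $\sqrt{s_v}\,n^{-\beta}$.*

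We next show that the exponents in (2) are attainable.

**Condition 3 (Design for the Upper Bound).** We have $p\le q$, $n\ge p(p+\sqrt q)\log^5q$, and $\max_{i,j}|X_{ij}|\le1$. The eigenvalues of $X^TX/n$ lie in $[\kappa_{\rm lower},\kappa_{\rm upper}]$, where $\kappa_{\rm lower}>0$.

This condition allows $n<q$.

**Theorem 2.** *Fix $\eta\in(0,1]$ and $a>0$. Under Conditions 1 and 3, for all sufficiently large $q$ and all $A^*\in\mathcal A$, Algorithm 1 satisfies*
$$\|\hat A-A^*\|_{\rm F}\le q^\eta\sqrt{s_v}\left\{\frac{1+p/s_v+m_\delta(p,s_v)}n\right\}^\beta$$
*with probability at least $1-q^{-a}$. If $p\le\min(s_u^2,s_v^2)$, the right side is at most $2q^\eta\Phi$.*

The last assertion follows from $m_\delta(p,s_v)\ge m_1(p,s_v)\ge p/s_v$. Since the output has rank at most $r$, both theorems also hold for the nuclear norm, up to constants.

The hard instances in Theorem 1 have columns of norm at most one. On that subclass, and for $n\le q^{O(1)}$, projecting the output columns onto the unit ball turns Theorem 2 into a fourth moment bound. The two theorems thus match in the same loss.

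For comparison we record two benchmarks. They are routine variants of the arguments of Sun et al. (2020) and Lugosi and Mendelson (2019), respectively.

**Proposition 1.** *Assume Condition 1. Each bound below holds with probability at least $1-(pq)^{-1}$.*

*(a) Let $s=rs_u$. Suppose that $\max_{i,j}|X_{ij}|\le1$, $n\ge Cs^2\log(2pq)$, and $\|X\Delta\|^2\ge\kappa_{\rm lower}n\|\Delta\|^2$ whenever $\|\Delta\|_1\le16\sqrt s\|\Delta\|$. Then a polynomial time estimator of column degree one has error $\lesssim\sqrt{s_v}\{s_u\log(2pq)/n\}^\beta$.*

*(b) Under Condition 3 and for large $q$, an exhaustive search has error $\lesssim\sqrt{s_v\log q}\,\{(\log q+p/s_v)/n\}^\beta$.*

In the terminology of Tan et al. (2018), the effective dimension in (3) is $s_v(1+m_\delta)^{2\beta}$. It depends on the tails through both $\beta$ and $m_\delta$.

## 4 Examples

Throughout this section, $n\le q^{O(1)}$ and the relevant design conditions hold. We suppress logarithms and arbitrarily small powers.

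### 4.1 Very Sparse Setting with $s_u^2\le p$ and $s_v^2\le q$

Here $\Phi\asymp\sqrt{s_v}(s_u/n)^\beta$, and Proposition 1(a) attains it. The bound of Tan et al. (2018) can thus be improved by the factor $s_u^{1/2-\beta}$. No estimator of column degree $q^{o(1)}$ improves it further, even with independent errors.

### 4.2 Many Responses with $s_v^2>q$

Take $s_u=p$, $q=p^{2h+1}$ and $s_v=p^{h+1}$, for an integer $h\ge2$. By Theorem 1 and Proposition 1(b), the minimax rate is $\sqrt{s_v}\,n^{-\beta}$. Since $m_1=1$, Algorithm 1 attains it under finite variance.

Now let $\delta<1$ and $h\ge1/\omega$. At $d=p$, the exponent of $p$ in the $t$th term of (2) is
$$\frac{t-1+\omega(h-t)_+}{2t}\ge\frac12\left(1-\frac1h\right).$$
Low degree estimators therefore lose a factor of at least $p^{\beta(1-1/h)/2}$. For large $h$, this approaches the largest loss allowed by (3).

Table 1 evaluates (2) for $h=2$. In its last row, the supremum occurs at $d=p^{17/18}$.

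**Table 1.** Rates divided by the minimax rate, for $s_u=p$, $q=p^5$ and $s_v=p^3$.

| $\delta$ | $m_\delta$ | Critical order $2t$ | Theorems 1 and 2 | Tan et al. (2018) |
|---|---|---|---|---|
| $1$ | $1$ | 2 | $1$ | $p^{1/2}$ |
| $4/5$ | $p^{1/8}$ | 2 | $p^{1/18}$ | $p^{1/2}$ |
| $1/2$ | $p^{1/4}$ | 4 | $p^{1/12}$ | $p^{1/2}$ |
| $1/4$ | $p^{11/36}$ | 4 and 6 | $p^{11/180}$ | $p^{1/2}$ |

## 5 Discussion

We have given a low degree lower bound for all sparsity levels, and matched it in polynomial time in two regimes. The new obstruction comes from the null responses. Under finite variance, their truncation bias can be reduced without increasing the variance bound. Under infinite variance it cannot, and the best compromise may use a moment of any even order.

Our upper bounds take the rank as fixed and the moment bound as known. We do not claim that Algorithm 1 itself has low degree. The lower bound uses errors whose laws vary across observations. We have also not matched it in all of the remaining regimes, and the main open case is the following.

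> *Is the rate (3) attainable in polynomial time when $s_u\ll\sqrt p$ and $s_v\gg\sqrt q$?*

## A Proofs of Lemma 1 and Theorem 1

### A.1 Proof of Lemma 1

Take $k=s_v$ in (1), and write $\kappa=\kappa_{\rm upper}$. Since $G(N)/N$ is nonincreasing, rounding $d$ down to a perfect square reduces the infimum in (2) by at most a factor of two. Hence there is $d=s^2\le P$ with
$$\bar m:=\inf_t\{G(d^t)/Q\}^{1/(2t)}\in[m_\delta(P,s_v)/4,\ \sqrt d\,].$$
We use only $d$ of the covariates in Condition 2, so from now on $x_i\in\mathbb R^d$. Set
$$\epsilon=\frac{s_v}{8q},\quad L=\lceil\log_2(1/\epsilon)\rceil,\quad\Lambda_0=C_0\log^{3/2}(2nq),\quad m=\frac{c_0\bar m}{\Lambda_0^\omega D},\quad b=(m/n)^\beta .$$
We choose $c_0$ small, then the constant $C_1$ below large, and then $C_0$ large. For $0\le\ell\le L$, put $m_\ell=2^{-\ell/\beta}m\le n$ and $\tau_\ell=(n/m_\ell)^{1-\beta}$.

**Laws for one column.** For $y=(y_0,\dots,y_L)\in(\mathbb R^d)^{L+1}$, put $\tilde y_\ell=y_\ell-2y_{\ell-1}$, with $y_{-1}=0$. Call $y$ *valid* if $|x_i^T\tilde y_\ell|\le1$ for all $i,\ell$. For valid $y$, draw independent counts and define the responses by
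$$N_{i\ell}^\pm\sim{\rm Poisson}\Big\{\frac{m_\ell}{2n}(1\pm x_i^T\tilde y_\ell)\Big\},\qquad Y_i=\frac1{4(L+1)}\sum_\ell\tau_\ell(N_{i\ell}^+-N_{i\ell}^-).$$
We have $\mathbb E|N^+_{i\ell}-N^-_{i\ell}|^{1+\delta}\le\mathbb E(N^+_{i\ell}+N^-_{i\ell})^2\le2m_\ell/n$. By Minkowski's inequality, $Y_i-\mathbb EY_i$ satisfies Condition 1. Since $\tau_\ell m_\ell/n=2^{-\ell}b$, the mean telescopes:
$$\mathbb EY_i=\frac{2^{-L}b}{4(L+1)}\,x_i^Ty_L.\tag{4}$$
In particular, the column is null whenever $y_L=0$.

We let the statistic $f$ see all the counts. Their density relative to the law with $y=0$ is
$$\varphi(y)=\prod_{i,\ell}(1+x_i^T\tilde y_\ell)^{N^+_{i\ell}}(1-x_i^T\tilde y_\ell)^{N^-_{i\ell}}.$$
This formula defines an element of $L^2$ of that reference law for every $y$, valid or not. The Poisson generating function gives
$$\langle\varphi(y),\varphi(y')\rangle=e^{B(y,y')},\qquad B(y,y')=\sum_{i,\ell}\frac{m_\ell}n(x_i^T\tilde y_\ell)(x_i^T\tilde y'_\ell).$$

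**The hidden direction.** Split the $d$ coordinates into $s$ blocks of size $s$. In each block, give one uniformly chosen coordinate the value $\pm s^{-1/2}$, with a uniform sign. Condition the resulting unit vector $u$ on $\max_i|x_i^Tu|\le\sqrt{2\log(4n)}$. By Hoeffding's inequality, this event has probability at least $1/2$.

For independent copies $u,u'$, let $R=\sqrt d\langle u,u'\rangle$. Then $|R|$ is at most the number of blocks in which the chosen coordinates agree. Thus
$$\mathbb Ee^{|R|}\le4\{1+(e-1)/s\}^s\le24.\tag{5}$$

**The two mixtures.** Let $g_0,\dots,g_{L-1}$ be independent $N(0,I_d)$ vectors. Define
$$y^0=\frac{(g_0,\dots,g_{L-1},0)}{\Lambda_0\sqrt d},\qquad z_u=\frac{(2^\ell u)_{\ell=0}^L}{\Lambda_0}.$$
Let $\mathcal N$ be the set of multi-indices $\nu=(\nu_0,\dots,\nu_L)$ of positive even order $|\nu|$. Put
$$w_\nu=2^{\sum_\ell\ell\nu_\ell},\qquad \mathcal C=\{\nu\in\mathcal N:\epsilon w_\nu(\Lambda_0\sqrt d)^{|\nu|}\le1\}.$$
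The set $\mathcal C$ indexes the moments that we will cancel. It is finite, and its members have $\nu_L=0$ because $\epsilon2^L\ge1$. With ${\rm He}_j$ the probabilists' Hermite polynomials, let
$$H_\nu=\prod_{\ell<L}\frac{{\rm He}_{\nu_\ell}(\langle g_\ell,u\rangle)}{\nu_\ell!},\qquad h_u=\epsilon\sum_{\nu\in\mathcal C}w_\nu d^{|\nu|/2}H_\nu .$$
Then $\mathbb Eh_u=0$. For $z>0$ we have $\sum_j|{\rm He}_j(x)|z^j/j!\le e^{|x|z+z^2/2}$, so
$$|h_u|\le\exp\Big(\sum_{\ell<L}|\langle g_\ell,u\rangle|/\Lambda_0+L/\Lambda_0^2\Big)-1 .$$

Let $\Omega$ be the event that all $|x_i^Tg_\ell|/\sqrt d$ are at most $C_1\sqrt{\log(2nq)}$. Let $\Omega_u\subseteq\Omega$ require the same bound for all $|\langle g_\ell,u\rangle|$. On $\Omega$, the points $y^0$ and $y^0\pm z_u$ are valid. On $\Omega_u$, we have $|h_u|\le1/4$. Gaussian tails and $\mathbb Eh_u^4\lesssim1$ give
$$\mathbb P(\Omega^c)\le\frac1{2q},\qquad \mathbb E[h_u^2\mathbf 1_{\Omega_u^c}]\le\frac{c_0^2}{2q}.\tag{6}$$

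With expectations over $g$, define
$$\pi_0=1+\tfrac12\mathbb E[\mathbf 1_\Omega\{\varphi(y^0)-1\}],$$
$$\Delta_u=\epsilon\,\mathbb E\Big[\mathbf 1_\Omega\Big\{\frac{\varphi(y^0+z_u)+\varphi(y^0-z_u)}2-\varphi(y^0)\Big\}\Big]-\mathbb E[\mathbf 1_{\Omega_u}h_u\{\varphi(y^0)-1\}].$$
The density $\pi_0$ is a mixture of valid null laws, and $\pi_0\ge1/2$.

The function $\pi_0+\Delta_u$ is also a mixture of valid laws. Its weights sum to one. The weight on $\varphi(y^0)$ is $(1/2-\epsilon)\mathbf 1_\Omega-h_u\mathbf 1_{\Omega_u}\ge0$, and the weight on $\varphi(0)=1$ is at least $1/4$.

Under $\mathbb P_0$, draw the columns independently from $\pi_0$. Under $\mathbb P_1$, draw $u$, and then draw the columns independently from $\pi_0+\Delta_u$.

By (4), each non-null coefficient column equals $\pm bu/\{4(L+1)\Lambda_0\}$. Their number is binomial, with mean in $[s_v/16,s_v/8]$. It lies in $[s_v/32,s_v]$ with probability bounded below. For large $s_v$ this follows from Chebyshev's inequality, and for bounded $s_v$ from the probability of the value $s_v$. Since $\omega\beta\le1$ and $L\Lambda_0^2\lesssim\log^4(2nq)$, properties 1 and 2 follow.

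**Separating the bias from the signal.** Put $[y,y']=8\kappa\sum_\ell m_\ell\langle y_\ell,y_\ell'\rangle$. Let $e(y)$ be the feature map of the kernel $\exp[y,y']$. Because $m_{\ell+1}\le m_\ell/4$, we have $B(y,y)\le[y,y]/2$. Hence
$$B(y+z,y+z)\le[y,y]+[z,z].$$
By the Schur product theorem, exponentiation preserves this ordering of positive semidefinite kernels. There is therefore a linear contraction $\mathcal T$ with
$$\mathcal T\{e(y)\otimes e(z)\}=\varphi(y+z).$$

Expand $e((\zeta_\ell u/\Lambda_0)_\ell)=\sum_\nu\zeta^\nu e_{u,\nu}$. Terms with different $\nu$ are orthogonal, even for different $u$. For $|\nu|=2t$,
$$w_\nu^2\langle e_{u,\nu},e_{u',\nu}\rangle=\frac{w_\nu^{-\omega}}{\nu!}\left(\frac{8\kappa m\langle u,u'\rangle}{\Lambda_0^2}\right)^{2t}.\tag{7}$$

Shifting $y^0_\ell$ by $\zeta_\ell u/\Lambda_0$ shifts $g_\ell$ by $\sqrt d\,\zeta_\ell u$. The Hermite expansion of the Gaussian likelihood ratio therefore gives, for $\nu_L=0$,
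$$\mathcal T\{\mathbb Ee(y^0)\otimes e_{u,\nu}\}=d^{|\nu|/2}\,\mathbb E[H_\nu\varphi(y^0)].$$
Thus $h_u$ cancels exactly the terms in $\mathcal C$. We obtain $\Delta_u=\mathcal T\Delta_u^1-\mathcal T\Delta_u^2+\Delta_u^3$, where
$$\Delta_u^1=\epsilon\,\mathbb Ee(y^0)\otimes\sum_{\nu\in\mathcal N\setminus\mathcal C}w_\nu e_{u,\nu},\qquad \Delta_u^2=\epsilon\,\mathbb E[\mathbf 1_{\Omega^c}e(y^0)]\otimes\sum_{\nu\in\mathcal N}w_\nu e_{u,\nu},$$
and $\Delta_u^3=\mathbb E[\mathbf 1_{\Omega_u^c}h_u\{\varphi(y^0)-1\}]$.

**Bounds on the correlations.** Let $K_i=\langle\Delta_u^i,\Delta_{u'}^i\rangle$. For an independent copy $y^{0\prime}$ of $y^0$,
$$\mathbb Ee^{2[y^0,y^{0\prime}]}=\prod_{\ell<L}\Big\{1-\Big(\frac{16\kappa m_\ell}{\Lambda_0^2d}\Big)^2\Big\}^{-d/2}\le2,$$
since $m\le\sqrt d$. By Cauchy–Schwarz, $\|\mathbb E[\chi e(y^0)]\|^2\le2\mathbb E\chi^2$ for any scalar function $\chi(g)$.

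If $\nu\notin\mathcal C$ and $|\nu|=2t$, then
$$w_\nu^{-\omega}\le\min(1,\epsilon\Lambda_0^{2t}d^t)^\omega\le\Lambda_0^{2t\omega}d^t/G(d^t).$$
Also $\sum_{|\nu|=2t}1/\nu!=(L+1)^{2t}/(2t)!$, $8\kappa(L+1)\le\Lambda_0^2$, and $q\epsilon^2\le Q$. So (7) gives
$$0\le qK_1\le2\sum_{t\ge1}\frac Q{G(d^t)}\frac{(\Lambda_0^\omega mR)^{2t}}{(2t)!}\le2\{\cosh(c_0R/D)-1\}\le2c_0^2e^{|R|/D}.$$
Using (6) and $w_\nu^{-\omega}\le1$, we similarly obtain
$$0\le qK_2\le2\{\cosh(mR/\sqrt d)-1\}\le2c_0^2e^{|R|/D}.$$
Finally, $\Delta_u^3$ is the centered version of $\mathbb E[\mathbf 1_{\Omega_u^c}h_u\varphi(y^0)]$, so (6) gives $q|K_3|\le c_0^2$.

The map $(f_1,f_2,f_3)\mapsto\mathcal Tf_1-\mathcal Tf_2+f_3$ has norm at most $\sqrt3$. By (5), for $l\le D$,
$$\|\mathbb E_u\Delta_u^{\otimes l}\|^2\le3^l\,\mathbb E_{u,u'}(K_1+K_2+K_3)^l\le24(15c_0^2/q)^l .$$

**Conclusion.** We have
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\sum_{J\subseteq\{1,\dots,q\}}\mathbb E_u\prod_{j\in J}\frac{\Delta_u}{\pi_0}(\text{column }j).$$
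Each $\Delta_u$ integrates to zero. The summands are therefore orthogonal under $\mathbb P_0$, and those with $|J|>D$ are orthogonal to $f$. Since $\pi_0\ge1/2$,
$$|\mathbb E_1f-\mathbb E_0f|^2\le{\rm Var}_0f\sum_{l=1}^D\binom ql2^l\|\mathbb E_u\Delta_u^{\otimes l}\|^2\le24(e^{30c_0^2}-1){\rm Var}_0f .$$
Taking $c_0$ small proves property 3. ∎

### A.2 Proof of Theorem 1

Let $\rho$ be the supremum in the theorem. Apply Lemma 1 with degree $2D$ and $c=1$ to $f=\|\hat A\|_{\rm F}^2$. Property 1 gives $\mathbb E_0f^2\le\rho^4$, and property 3 then gives $\mathbb E_1f\le2\rho^2$. If $\rho_1$ is the lower bound in property 2, then $\mathbb E_1f\gtrsim(\rho_1-\rho)_+^2$. Hence $\rho\gtrsim\rho_1$.

For the unrestricted bound, we use the usual rare-event construction. Put $\theta=(2n)^{-\beta}/2$. For $j\le s_v$, let $a_j$ have first coordinate $\theta v_j$, with independent uniform signs $v_j$. Set all other coefficients to zero.

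Let $Y_{ij}=2n\,x_i^Ta_j$ with probability $1/(2n)$, and $Y_{ij}=0$ otherwise, independently. Condition 1 holds. Each column vanishes with probability at least $1/2$, regardless of its sign. The Bayes squared risk is therefore at least $s_v\theta^2/2$. Combining the two bounds proves the theorem. ∎

## B Proof of Theorem 2

Here "with high probability" means with probability at least $1-q^{-a'}$, for a constant $a'$ as large as needed. We use only $q^{O(1)}$ such events. We first state four lemmas.

**Lemma 2 (Scores).** *Fix $q^{O(1)}$ values $\mu\in(0,2p]$. With high probability, conditionally on the folds and pilots, scores with different $(j,f)$ are independent. They satisfy, with $b=(\mu/n)^\beta$,*
$$\|\mathbb EZ_j^f-a_j\|\lesssim b,\qquad{\rm Cov}(Z_j^f)\preceq\frac{CFb^2}\mu I,\qquad\|\mathbb EZ_j^f-\mathbb EZ_j^{f'}\|^2\le\frac{b^2}{p+\sqrt q}.$$

**Lemma 3 (Admissible Dimensions).** *Suppose that $p\le q$, $k\ge\sqrt q$, $1\le m\le\sqrt p$ and $m>m_\delta(p,k)$. There are an integer $t_0\ge1$ and numbers $N_-,N_+$ with*
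$$N_-\ge\min(m^2,\sqrt q),\qquad\max(p^{t_0},N_-^{1+1/t_0})\le N_+\le q,$$
*such that for all $N\in[N_-,N_+]$ and all integers $i\ge1$,*
$$\min(N,p^i)\,G(N)/N\le Qm^{2i}.\tag{8}$$

**Lemma 4 (Tensor Moments).** *Let $Z_1,\dots,Z_t$ be independent, with $\|\mathbb EZ_i-z\|\le\sigma$ and ${\rm Cov}(Z_i)\preceq\sigma^2I$. Let $\Pi$ be an orthogonal projector of rank $N\geq1$. Define*
$$\xi=\Pi\bigotimes_i(Z_i+\sigma g_i),\qquad\Sigma=\Pi(zz^T+\sigma^2I)^{\otimes t}\Pi,\qquad T={\rm tr}\,\Sigma .$$
*Then*
$$\mathbb E\xi\xi^T\preceq4^t\Sigma,\qquad\mathbb E\|\xi\|\ge4^{-t}\sqrt T,\qquad\mathbb E\frac{\xi\xi^T}{\|\xi\|^2}\succeq64^{-t}\frac\Sigma T,$$
*and $T\le2^t\max_{0\le i\le t}\|z\|^{2(t-i)}\sigma^{2i}\min(N,p^i)$.*

**Lemma 5 (Lifting).** *Let $W'$ be obtained by lifting $W\subseteq(\mathbb R^p)^{\otimes t}$. Then $\dim W'\le C_t(\dim W)^{1+1/t}$. For every unit vector $u$,*
$${\rm dist}^2(u^{\otimes(t+1)},W')\le(t+1)(\log q)\,{\rm dist}^2(u^{\otimes t},W).$$

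*Proof of Theorem 2.* We prove the following claim by induction over the rounds.

> After round $k$, no null column has been selected, and fewer than $k$ unselected columns have norm at least $\theta_k$.

For fixed $d$ and $t$, the term in (2) decreases in $k$ no faster than $k^{-(2+\omega)/2}=k^{-1/(2\beta)}$. Hence $k\{1+m_\delta(p,k)\}^{2\beta}$ is nondecreasing. In round $k$ we thus have $\theta_k\ge\Lambda^{10}(m/n)^\beta$.

Work in units in which $\theta_k=1$, and let sums run over unselected columns. Put $J=\{j:\|a_j\|\ge1\}$. Sort the columns by norm. For each earlier round $k'$, those with ranks in $[k',2k')$ contribute at most $k'\theta_{k'}^2=k$ to the squared norm. Therefore
$$|J|\le2k,\qquad\sum_{j\notin J}\|a_j\|^2\lesssim k\log q.\tag{9}$$
This also holds in the first round, where $K<2k$.

**Case (a).** By Lemma 2, the scores have bias at most $\Lambda^{-8}$ and covariance at most $\Lambda^{-16}p^{-1/2}I$. For a null column, the inner product has second moment $o(1)$. For $j\in J$, it has mean $(1+o(1))\|a_j\|^2$ and variance $o(\|a_j\|^2)$. With high probability, the medians select all of $J$ and no null column.

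**Case (b).** Now $k>\sqrt q$ and $p>\Lambda^2$. So Lemma 3 applies, and $p^{t_0}\le q$ gives $t_0\le t_1$. By Lemma 5, every halving occurs at a dimension $N\in[\Lambda^2N_-,\Lambda^5N_+]$. On this range, (8) holds with an extra factor $\Lambda^5$.

At level $t$, put $w_j=(a_j/\|a_j\|)^{\otimes t}$ and
$$\mathcal E=\frac1k\sum_{j\in J}{\rm dist}^2(w_j,W).$$
Initially $\mathcal E=0$. We show that one halving increases $\mathcal E$ by $O(\log q/\Lambda)$. At each stage we condition on all previously used data.

**Bounds on the weights.** By Lemma 2, the scores at the chosen $\mu$ have bias at most $\Lambda^{-9}\varrho$ and covariance at most $\sigma^2I$. Moreover,
$$\frac m{p+\sqrt q}\le\min(m/\sqrt q,\ q^{-1/4})\le\sqrt\gamma .$$
Their means in different folds therefore satisfy
$$\|\mathbb EZ_j^f-\mathbb EZ_j^{f'}\|^2\le\Lambda^{-2}\sqrt\gamma\,\sigma^2.\tag{10}$$

Apply Lemma 4 to the $(\mu,\sigma)$-tensors, with $z$ equal to one of these means. Call the resulting quantities $\Sigma_j$ and $T_j$. Apply it also to the $(m,\Lambda^{-9})$-tensors with $z=a_j$, and call that trace $T_j^0$. By Chebyshev's inequality and the median step, with high probability
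$$\hat T_j(\mu,\sigma)\asymp T_j,\qquad\hat T_j(m,\Lambda^{-9})\asymp T_j^0 .$$

Since $\varrho^{-2\omega t}=G(N)/N$, inequality (8) gives, for $1\le i\le t$,
$$\sigma^{2i}\min(N,p^i)\le\Lambda^{-18}\sqrt N\,m^{-i}\{\min(N,p^i)G(N)/N\}^{1/2}\le\Lambda^{-15}\sqrt{QN}.$$
For $j\in J$, it follows that
$$T_j\lesssim\|a_j\|^{2t}(1+\Lambda^{-15}\sqrt{QN}),\qquad T_j^0\lesssim\|a_j\|^{2t}(1+\Lambda^{-18}N).$$
Also $N\ge\Lambda^2$, and $k\sqrt\gamma=\sqrt{Q\min(N,q)}\ge\max(\Lambda,\Lambda^{-3}\sqrt{QN})$. Consequently,
$$s_j\|a_j\|^{2t}\gtrsim\Lambda/k\qquad(j\in J).\tag{11}$$

**Lower bound on $H$.** Put $\bar\xi_j=(\mathbb E\xi_j+\mathbb E\xi_j')/2$ and $\check\xi_j=(\mathbb E\xi_j-\mathbb E\xi_j')/2$. Then
$$\mathbb EV_j=\bar\xi_j\bar\xi_j^T-\check\xi_j\check\xi_j^T .$$
Changing one tensor factor at a time and using (10), we get $\check\xi_j\check\xi_j^T\preceq C\Lambda^{-2}\sqrt\gamma\,\Sigma_j$. Also
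$$V_j^2\preceq\tfrac12(\|\xi_j'\|^2\xi_j\xi_j^T+\|\xi_j\|^2\xi_j'\xi_j'^T),$$
so $\mathbb EV_j^2\preceq16^tT_j\Sigma_j$.

The scalar inequalities $e^{-\psi_1(x)}\le1-x+x^2$ and $\log x\le x-1$ now give
$$\log\mathbb Ee^{-\psi_1(s_jV_j)}\preceq-s_j\bar\xi_j\bar\xi_j^T+C(c^2+\Lambda^{-2})\gamma\,\Sigma_j/T_j .$$
On the other hand, Lemma 4 and $\gamma\le1$ give
$$\log\mathbb E\exp\Big(-\gamma\frac{\xi_j''\xi_j''^T}{\|\xi_j''\|^2}\Big)\preceq-\tfrac12\,64^{-t}\gamma\,\Sigma_j/T_j .$$
For small $c$, the second bound cancels the error term in the first. By Lemma 6(a), with high probability,
$$H+C(\log q)I\succeq M:=\sum_js_j\bar\xi_j\bar\xi_j^T.\tag{12}$$

**Upper bound on the trace.** Every score mean $z$ satisfies $zz^T\preceq2(a_ja_j^T+\Lambda^{-18}I)$. Thus $\|\bar\xi_j\|^2\lesssim T_j^0$. By (9) and the third term in $s_j$, the columns in $J$ contribute $O(N)$ to ${\rm tr}\,M$. The other columns contribute at most
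$$\frac{C\Lambda}k\sum_{j\notin J}\big(\|a_j\|^{2t}+\Lambda^{-18t}\varrho^{2t}\big)\lesssim\Lambda\log q+N\lesssim N .$$

Since $\psi_1(x)\le x+x^2$, the variable ${\rm tr}\,\psi_1(s_jV_j)$ has mean at most $s_j\|\bar\xi_j\|^2+\gamma$. Since $V_j$ has rank at most two, this variable is bounded by two in absolute value and has variance at most $2\gamma$. Bernstein's inequality and $q\gamma\le N$ give ${\rm tr}\,H\lesssim N$ with high probability.

**Loss in one halving.** The left side of (12) is positive semidefinite and has trace $O(N\log q)$. Its eigenvalues on the discarded subspace are therefore $O(\log q)$. So $\phi^TM\phi\lesssim\log q$ for every unit vector $\phi$ in that subspace.

For $j\in J$, we have $\|\bar\xi_j/\|a_j\|^t-\Pi w_j\|\lesssim\Lambda^{-9}$. By (9) and (11),
$$\frac1k\sum_{j\in J}\langle\phi,w_j\rangle^2\lesssim\frac{\log q}\Lambda .$$
The $w_j$ span a space of dimension at most $r^t$. The compression of $k^{-1}\sum_{j\in J}w_jw_j^T$ to the discarded subspace thus has trace $O(\log q/\Lambda)$. This trace is the increase in $\mathcal E$.

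**Selection.** A round has $O(\log q)$ halvings and at most $t_1$ lifts. By Lemma 5, at its end $\mathcal E\le(\log q)^{O(1)}/\Lambda=o(1)$. So fewer than $k$ members of $J$ have $\|\Pi w_j\|^2<1/2$. All other members have $T_j^0\ge1/2$ and are selected.

A null column has $T_j^0=\Lambda^{-18t_1}\dim W=o(1/\Lambda)$, and is not selected. This completes the induction.

**Estimation.** By the claim, the unselected columns have total squared norm at most
$$\sum_kk\theta_k^2\lesssim\Lambda^{20}(\log q)\,s_v\{(1+m_\delta(p,s_v))/n\}^{2\beta}.$$
Here we used that $m_\delta(p,k)$ is nonincreasing in $k$.

At most $K$ columns are selected. Put $\mu=1+p/s_v$ and $b=(\mu/n)^\beta$. The bias of their score matrix has norm $O(b\sqrt{s_v})$. By (13) below, its centered part is a sum of independent matrices, each of norm
$$O(F\sqrt p\,\tau/n)=O(Fb\sqrt p/\mu)=O(Fb\sqrt{s_v}).$$
Its variance parameter is $O\{Fb^2\max(p,K)/\mu\}=O(Fb^2s_v)$.

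By Lemma 6(b), the score matrix has operator norm error $O(Fb\sqrt{s_v}\log q)$. The Frobenius error of its best rank $r$ approximation is at most $2\sqrt{2r}$ times this. Since $\Lambda^{11}=q^\eta$, the theorem follows. ∎

## C Proofs of the Lemmas in Appendix B

### C.1 Proof of Lemma 2

Put $\varepsilon_n=(Fp\log q/n)^{1/2}$. Condition 3 gives $\varepsilon_n^2=o\{1/(p+\sqrt q)\}$. By Lemma 6(b), with high probability every fold has at most $2n/F$ rows and satisfies
$$\|(F/n)X_f^TX_f-X^TX/n\|\lesssim\varepsilon_n .$$
For $i$ in fold $f$, let $c_i=(X_f^TX_f)^{-1}x_i$. Then $\|c_i\|\lesssim F\sqrt p/n$ and $\sum_{i\in f}c_ic_i^T\preceq C(F/n)I$.

Symmetrization gives
$$\mathbb E\Big\|\sum_ic_iE_{ij}\Big\|^{1+\delta}\le4\,\mathbb E\Big(\sum_i\|c_i\|^2E_{ij}^2\Big)^{(1+\delta)/2}\le4\sum_i\|c_i\|^{1+\delta}.$$
Each foldwise fit therefore has error $O\{\sqrt p(F/n)^\beta\}$ with probability at least $0.9$. The pilot has error of this order with high probability. By Condition 3, $e_{ij}=x_i^T(a_j-\tilde a_j)$ then satisfies $|e_{ij}|\le\tau/2$ for every $\mu\le2p$.

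We can write
$$Z_j^f(\mu)=a_j+\sum_{i\in f}c_i\bar E_{ij},\qquad\bar E_{ij}=\psi_\tau(E_{ij}+e_{ij})-e_{ij}.\tag{13}$$
Here $\bar E_{ij}$ is $E_{ij}$ clipped to an interval that contains $[-\tau/2,\tau/2]$ and lies within $[-3\tau/2,3\tau/2]$. Hence
$$|\mathbb E\bar E_{ij}|\le2\tau^{-\delta}=2b,\qquad\mathbb E\bar E_{ij}^2\lesssim\tau^{1-\delta}=nb^2/\mu .$$
This proves the first two bounds.

Given the pilot rows and their data, the numbers $\mathbb E\bar E_{ij}$ are fixed, and the other rows are assigned uniformly to the remaining folds. By Lemma 6(b), each $(F/n)\sum_{i\in f}x_i\mathbb E\bar E_{ij}$ is within $O(\varepsilon_nb)$ of a common vector of norm $O(b)$. Together with the Gram matrix bound, this proves the third bound. ∎

### C.2 Proof of Lemma 3

Call $(t,d)$ *admissible* if $G(d^t)\le Qm^{2t}$. Every $d\in[1,p]$ has an admissible $t$. The ratio $G(N)/N$ is nonincreasing. The function $G$ is nondecreasing if $\omega\le1$. Otherwise, it decreases up to $q/k$ and increases afterwards.

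Let $t=t_0$ be the least integer admissible for $p$. If $t\ge2$, then $p^{t-1}<q/k$. Indeed, otherwise $G(p^{t-1})=G(p^t)/p\le Qm^{2t-2}$, contradicting minimality. Since $q/k\le\sqrt q$ and $p\le q$, in all cases $p^t\le q$.

Let $d_0=(m^2p^t)^{1/(t+1)}\in[m^2,p]$. Then $G(d_0^{t+1})\le m^2G(p^t)$, so $(t+1,d_0)$ is admissible. Let $d$ be the least point of $[d_0,p]$ for which $(t,d)$ is admissible.

We claim that $(t+1,d)$ is also admissible. We may assume $d>d_0$. For $d'\in[d_0,d)$ we have $G(d'^t)>Qm^{2t}\ge G(d^t)$. This forces $\omega>1$ and $d'^t<q/k$. No $t'\le t$ is then admissible for $d'$, so some $t'\ge t+1$ is.

- If $d'^{t+1}\le q/k$, then $G(d'^{t+1})\le G(d_0^{t+1})\le Qm^{2t+2}$.
- Otherwise, $G(d'^{t+1})=G(d'^{t'})/d'^{\,t'-t-1}\le Qm^{2t+2}$, since $d'\ge m^2$.

Letting $d'\uparrow d$ proves the claim.

Note that $m^2p^{t-1}\le d^t\le p^t\le d^{t+1}$. We verify (8) on three intervals.

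- For $N\in[d^t,p^t]$, we have $G(N)\le Qm^{2t}$, which handles $i\ge t$. For $i<t$, use $p^i/N\le p^{i-t+1}/m^2\le m^{2(i-t)}$.
- For $N\in[p^t,d^{t+1}]$, we have $G(N)\le Qm^{2t+2}$, which handles $i>t$. For $i\le t$, use $p^iG(N)/N\le p^{i-t}G(p^t)\le Qm^{2i}$.
- For $\sqrt q\le N\le d^t$, we have $G(N)=N$. So (8) follows from its validity at $d^t$.

Now take $N_-=\min(d^t,\sqrt q)$ and $N_+=\min(d^{t+1},q)$. ∎

### C.3 Proof of Lemma 4

Let $\Gamma=zz^T+\sigma^2I$ and $U_i=Z_i+\sigma g_i$. Then $\mathbb EU_iU_i^T\preceq4\Gamma$, which gives the first bound. By Jensen's inequality and the symmetry of $g_i$,
$$\mathbb E|\langle\phi,U_i\rangle|\ge\max\big\{|\langle\phi,z\rangle|-\sigma\|\phi\|,\ \sqrt{2/\pi}\,\sigma\|\phi\|\big\}\ge\tfrac14(\phi^T\Gamma\phi)^{1/2}.$$

Every random vector $v$ satisfies $\mathbb E\|v\|\ge\{\sum_l(\mathbb E|v_l|)^2\}^{1/2}$. Use this to integrate out one tensor factor at a time, in coordinates where $\Gamma=I$. The result is
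$$\mathbb E|\langle\phi,\xi\rangle|\ge4^{-t}(\phi^T\Sigma\phi)^{1/2}.$$
Applying this to the coordinates of $\xi$ gives the second bound. The third follows from Cauchy–Schwarz:
$$\mathbb E\frac{\langle\phi,\xi\rangle^2}{\|\xi\|^2}\ge\frac{(\mathbb E|\langle\phi,\xi\rangle|)^2}{\mathbb E\|\xi\|^2}.$$

Finally, expand $\Gamma^{\otimes t}$ into $2^t$ terms. A term with $i$ identity factors is $\|z\|^{2(t-i)}\sigma^{2i}$ times a projector of rank $p^i$. The trace of that projector against $\Pi$ is at most $\min(N,p^i)$. ∎

### C.4 Proof of Lemma 5

The quadratic form of $\sum_i(I-\Pi_i)$ at $u^{\otimes(t+1)}$ equals $(t+1)\,{\rm dist}^2(u^{\otimes t},W)$. This gives the distance bound.

The dimension bound is an approximate Loomis–Whitney inequality for subspaces; compare Berta et al. (2023). Assume $W'\ne\{0\}$, and let $\rho$ be its projector divided by $\dim W'$. For a set $I$ of factors, let $S(I)$ be the von Neumann entropy of the marginal of $\rho$ on $I$. Write $[i]=\{1,\dots,i\}$. By Lemma 7,
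$$S([t+1])-S([t+1]\setminus\{i\})\le S([i])-S([i-1]).$$
Summing over $i$ gives $t\log\dim W'\le\sum_iS([t+1]\setminus\{i\})$.

Each marginal on the right puts mass at most $1/\log q$ on $W^\perp$. Its entropy is at most the Shannon entropy of its diagonal in a basis adapted to $W$. This is at most
$$\log\dim W+\log2+\frac{t\log p}{\log q}\le\log\dim W+t+1 .$$
Exponentiating proves the bound. ∎

## D Proof of Proposition 1

**Part (a).** Put $\mu=s\log(2pq)$, $b=(\mu/n)^\beta$, $\tau=(n/\mu)^{1-\beta}$ and $\lambda=Cb/\sqrt s$. For each column, minimize the average Huber loss with parameter $\tau$ plus $\lambda\|\cdot\|_1$.

By Bernstein's inequality, the following hold for all columns with the required probability. The centered gradient at $a_j$ has sup norm at most $\lambda/2$, and at most $C\mu$ errors exceed $\tau/2$ in absolute value. We also have $|\mathbb E\psi_\tau(E_{ij})|\le b$.

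Let $a_j+\Delta$ lie on the segment from $a_j$ to the minimizer, with $\|\Delta\|_1\le C'\sqrt s\,b$. The sample size condition makes this radius at most $\tau/2$. With $x=\|X\Delta\|/\sqrt n$, convexity gives
$$\frac{x^2}2-\frac{C\mu}n\|\Delta\|_1^2+\frac\lambda2\|\Delta\|_1\le bx+2\lambda\sqrt s\|\Delta\| .$$
The sample size condition also gives $C\mu\|\Delta\|_1/n\le\lambda/4$. Hence
$$x^2/4+\lambda\|\Delta\|_1/4\le b^2+2\lambda\sqrt s\|\Delta\| .$$

If $\|\Delta\|_1>16\sqrt s\|\Delta\|$, then $\lambda\|\Delta\|_1\le8b^2$. Otherwise the restricted eigenvalue bound applies. In both cases $\|\Delta\|\le C''b$ and $\|\Delta\|_1\le C''\sqrt s\,b$, with $C''$ independent of $C'$. Taking $C'>C''$ shows that these bounds hold at the minimizer. Now set to zero every estimated column of norm at most $C''b$. The total error is at most $2C''b\sqrt{rs_v}$.

**Part (b).** For each power of two $k\le K$, split the rows at random into $F_k=\lceil C(\log q+p/k)\rceil$ folds. As in Appendix C.1, with high probability all folds are well conditioned and have at most $2n/F_k$ rows.

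Fix a unit vector $\phi$. Apply the symmetrization bound of Appendix C.1 to the weights $\langle\phi,c_i\rangle$, and use Hölder's inequality. Each foldwise least squares estimate of $\langle\phi,a_j\rangle$ then has error at most $b_k=C(F_k/n)^\beta$ with probability at least $0.9$. Their median has a larger error with probability at most $e^{-F_k/4}$, independently over $j$.

Take a $1/2$-net of the sphere with at most $5^p$ points. Except with probability $\sum_k5^p(qe^{-F_k/4})^k$, the following holds for all $k$ and all $\phi$ in the net: fewer than $k$ of the medians differ from $\langle\phi,a_j\rangle$ by more than $b_k$.

Return any $\hat A\in\mathcal A$ with this property. The vector $(\hat A-A^*)^T\phi$ has at most $2K$ nonzero entries, and at most $2k-2$ of them exceed $2b_k$ in absolute value. Its squared norm is therefore
$$O\Big(\sum_kkb_k^2\Big)\lesssim s_v(\log q)\{(\log q+p/s_v)/n\}^{2\beta}.$$
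The net bounds the operator norm, and $\hat A-A^*$ has rank at most $2r$. ∎

## E Technical Lemmas

**Lemma 6 (Tropp, 2012).**

*(a) Let $X_i$ be independent bounded symmetric $N\times N$ matrices. With probability at least $1-Ne^{-x}$,*
$$\sum_iX_i\preceq\sum_i\log\mathbb Ee^{X_i}+xI .$$

*(b) Let $X_i$ be independent mean-zero $N_1\times N_2$ matrices with $\|X_i\|\le R$. Let $v=\max(\|\sum_i\mathbb EX_iX_i^T\|,\|\sum_i\mathbb EX_i^TX_i\|)$. With probability at least $1-(N_1+N_2)e^{-x}$, we have $\|\sum_iX_i\|\le\sqrt{2vx}+Rx$.*

Part (a) follows by iterating $\mathbb E\,{\rm tr}\,e^{H+X}\le{\rm tr}\,e^{H+\log\mathbb Ee^X}$, which holds for fixed symmetric $H$, and applying Markov's inequality. Part (b) is the matrix Bernstein inequality.

**Lemma 7 (Lieb and Ruskai, 1973).** *Let $\rho$ be a positive semidefinite operator of trace one on a finite tensor product. Let $\rho_I$ be its partial trace over the factors outside $I$, and put $S(I)=-{\rm tr}\,\rho_I\log\rho_I$. Then $S(I\cup I')+S(I\cap I')\le S(I)+S(I')$.*
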